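# Log-Optimal Scale Calibration for Dimension-Free Geometric Medians and Robust Distributed PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric median of node estimates depends on the scale used to measure disagreement between nodes. For every fixed scale, a minority of bad nodes can cause an error that grows with the dimension. We ask whether a scale chosen from the nodes can remove this growth, and show that it can. The scale is chosen to maximize the product of the distances from the median to the nodes. The resulting median lies within $\sigma_G/\sqrt{1-2\varepsilon}$ of the mean of every set $G$ containing a fraction $1-\varepsilon>1/2$ of the nodes, where $\sigma_G^2$ is the largest directional variance of $G$. This is exactly the bound for the univariate median. It holds in every dimension and every norm, and it requires no tuning. As the number of nodes grows, no rule that tolerates every minority has a smaller constant. A recalibrated Weiszfeld iteration attains the Euclidean bound within a factor $1+\tau$ in polynomially many steps. As consequences, the calibrated geometric median-of-means is sub-Gaussian under finite variance, and the bad-node error of distributed principal component analysis becomes dimension-free.

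## 1. Introduction

Distributed principal component analysis (PCA) replaces one large eigenproblem by $K$ small ones. Each node summarizes $b$ observations by a mean and an $r$-dimensional principal subspace, and a server combines the summaries (Fan et al., 2019). When some nodes may be faulty, the server can combine them with a geometric median. This is the median-of-means (MoM) construction of Minsker (2015).

You (2026) observed that this step contains a design choice, because mean error and subspace error have no common unit. In tangent coordinates, the estimator of that paper is to first order a minimizer of

$$
Q_H(m)=\frac1K\sum_{k=1}^K\|z_k-m\|_H,\qquad \|x\|_H^2=x^THx. \tag{1}
$$

Here $z_1,\dots,z_K\in\mathbb R^d$ are the node summaries, and the scale is $H_\alpha=\operatorname{diag}(\alpha I_p,(2-\alpha)I_q)$ with $q=r(p-r)$. The parameter $\alpha$ is calibrated for efficiency by downweighting the noisier factor. This can reduce robustness. In that paper's simulation with 40% corrupted node means, calibration raises the mean error from $1.46$ to $1.82$.

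We ask the complementary question: *how robust can a geometric median be made by choosing its scale from the nodes?*

The benchmark is the univariate median. Let $G$ contain a fraction $1-\varepsilon>1/2$ of the nodes, with mean $\bar z_G$ and variance $\sigma_G^2$. At least $(1/2-\varepsilon)K$ nodes of $G$ lie on each closed side of a median $m$, so Cantelli's inequality gives

$$
|m-\bar z_G|^2\le\frac{\sigma_G^2}{1-2\varepsilon}. \tag{2}
$$

The case $\varepsilon=0$ is the mean–median inequality of Hotelling and Solomons (1932). In dimension $d$, the ordinary geometric median can have squared error of order $d$ times the largest directional variance (Lai et al., 2016; Diakonikolas et al., 2016). Geometric MoM also misses the sub-Gaussian rate of Lugosi and Mendelson (2019), although it comes close under additional distributional assumptions (Minsker and Strawn, 2023).

Dimension-free guarantees have therefore come from other estimators, such as tournaments, filters and semidefinite programs (Cheng et al., 2019; Hopkins, 2020; Depersin and Lecué, 2022). Two polynomial-time results valid for all $\varepsilon<1/2$ are closest to ours. In the normalization of (2), the filter of Allouah et al. (2025) has coefficient $6\varepsilon(1-\varepsilon)/(1-2\varepsilon)^2$ and takes $\varepsilon$ as input. The sum-of-squares analysis of Chen et al. (2024) gives $8\varepsilon(1-\varepsilon)/(1-2\varepsilon)$ and takes both $\varepsilon$ and a variance bound as input.

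We show that a calibrated geometric median satisfies (2) itself, with neither input. Its coefficient is smaller than both of these for $\varepsilon\ge0.15$. For smaller $\varepsilon$ they can do better, but a uniformly smaller coefficient is only possible by giving up protection against larger minorities.

Our calibration criterion is the log-optimality criterion of portfolio theory (Kelly, 1956; Bell and Cover, 1980). Tyler's (1987) shape estimator minimizes the same function under a determinant constraint, and Hettmansperger and Randles (2002) couple that whitening rule with the spatial median. We use the same coupling, but maximize the function under a trace constraint. Trace-one matrices are familiar as dual certificates in robust estimation (Cheng et al., 2019; Depersin and Lecué, 2022). We know of no earlier use of one as the metric of a median. The paper makes four contributions.

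1. We prove that a log-optimally calibrated median always exists and satisfies (2) for all majorities at once, in any prescribed norm.

2. We show that the constant is asymptotically optimal, and that neither a fixed matrix nor a data-driven scalar $\alpha$ can be dimension-free. For symmetric unimodal node errors, the bias also adapts to small $\varepsilon$.

3. We give an iteration that attains the bound up to a factor $1+\tau$ without knowing $\varepsilon$ or $\sigma_G$.

4. We deduce sub-Gaussian deviations for geometric MoM, and a PCA bound in which dimension and number of nodes add instead of multiplying.

Section 2 defines the calibrated median. Section 3 treats bad nodes, Section 4 treats computation, and Section 5 gives the statistical consequences. Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Scaled medians and log-optimal calibration

We first work with arbitrary points $z_1,\dots,z_K\in\mathbb R^d$, and return to PCA in Section 5. An unmarked vector norm is Euclidean.

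### 2.1 Scale families

A *scale family* is a compact convex set $\mathcal H$ of positive semidefinite $d\times d$ matrices that contains a positive definite matrix. It defines the norm

$$
\|x\|_{\mathcal H}=\max_{H\in\mathcal H}\|x\|_H .
$$

For a nonempty set $G\subset\{1,\dots,K\}$, write

$$
\bar z_G=\frac1{|G|}\sum_{k\in G}z_k,\qquad
\Gamma_G=\frac1{|G|}\sum_{k\in G}(z_k-\bar z_G)(z_k-\bar z_G)^T,\qquad
\varepsilon_G=1-\frac{|G|}K .
$$

We call $G$ a *majority* if $\varepsilon_G<1/2$, and then set

$$
\sigma_G^2=\max_{H\in\mathcal H}\operatorname{tr}(H\Gamma_G),\qquad
\varrho_G=\frac{\sigma_G}{\sqrt{1-2\varepsilon_G}} .
$$

The main example is the *full family*

$$
\mathcal H_{\rm full}=\{H\succeq0:\operatorname{tr}H=1\}.
$$

Its norm is Euclidean, and $\sigma_G^2=\lambda_{\max}(\Gamma_G)$.

Every norm arises from a scale family. If $\|\cdot\|_*$ is its dual, take $\mathcal H=\operatorname{conv}\{uu^T:\|u\|_*\le1\}$. Then $\|\cdot\|_{\mathcal H}$ is the given norm, and $\sigma_G^2=\max_{\|u\|_*\le1}u^T\Gamma_Gu$ is again the largest directional variance.

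### 2.2 The calibrated median

A scale is *log-optimal at $m$* if it maximizes the concave function

$$
L_m(H)=\sum_{k:\,z_k\ne m}\log\|z_k-m\|_H^2 \tag{3}
$$

over $\mathcal H$. The criterion moves weight toward directions in which the nodes disagree with $m$. Rescaling one vector $z_k-m$ only adds a constant to $L_m$, so a bad node gains no influence on the scale by moving farther away.

We seek a pair in which $m$ is a median for $H$ and $H$ is log-optimal at $m$. The following formulation also covers the case where $m$ coincides with a node. Let $H\in\mathcal H$ and $R_k=\|z_k-m\|_H$. We call $(m,H)$ a *calibrated pair*, and $m$ a *calibrated median*, if there are scores $y_1,\dots,y_K\in\mathbb R^d$ with the following properties.

- **(C1)** $z_k-m=R_ky_k$ and $\|y_k\|_H\le1$ for every $k$.
- **(C2)** $K^{-1}\sum_k\|y_k\|_J^2\le1$ for every $J\in\mathcal H$.
- **(C3)** $\sum_ky_k=0$.

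If $m$ is not a node, (C1) says that $y_k=(z_k-m)/R_k$. Then (C2) is the first-order condition for maximizing (3), and (C3) is Weiszfeld's equation for the median. For the full family, (C2) reads $K^{-1}\sum_ky_ky_k^T\preceq I$.

**Theorem 1 (Existence).** *For every scale family and all $z_1,\dots,z_K$, a calibrated pair exists. For every calibrated pair $(m,H)$, the point $m$ minimizes $Q_H$.*

As with the univariate median, uniqueness can fail. The bounds below hold for every calibrated pair.

## 3. Bad-node robustness

This section proves the main bound, shows that it is sharp, and then refines it for symmetric node errors.

### 3.1 A sharp good-node bound

The first result applies at any point where the scale is nearly log-optimal, whether or not that point is a median. It drives both the robustness bound and the algorithm.

**Proposition 2 (One-step inequality).** *Let $m\in\mathbb R^d$, $H\in\mathcal H$ and $\nu\ge0$. Suppose that the scores satisfy* (C1) *and*

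$$
\frac1K\sum_{k=1}^K\|y_k\|_J^2\le1+\nu\qquad\text{for all }J\in\mathcal H. \tag{4}
$$

*Put $\bar y=K^{-1}\sum_ky_k$ and $\bar R_G=|G|^{-1}\sum_{k\in G}R_k$. Then, for every nonempty $G$,*

$$
\|m+\bar R_G\,\bar y-\bar z_G\|_{\mathcal H}^2
\le(1+\nu)\,
\frac{\operatorname{tr}(H\Gamma_G)+\varepsilon_G\|m-\bar z_G\|_H^2}{1-\varepsilon_G}. \tag{5}
$$

The left side of (5) is measured in the strongest norm of the family, while the right side involves only the selected scale. At a calibrated median $\bar y=0$, and the inequality can be solved for the error.

**Theorem 3 (Sharp good-node bound).** *Every calibrated median $m$ satisfies*

$$
\|m-\bar z_G\|_{\mathcal H}^2\le\frac{\sigma_G^2}{1-2\varepsilon_G}
\qquad\text{for every majority }G. \tag{6}
$$

No assumption is made on any node, and the estimator does not depend on $G$, $\varepsilon_G$ or $\sigma_G$. Different scale families give the following statements.

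**Corollary 4 (Euclidean and factorwise bounds).** *Let $G$ be any majority and $m$ a calibrated median for the stated family.*

1. *For $\mathcal H_{\rm full}$,*
$$\|m-\bar z_G\|^2\le\frac{\lambda_{\max}(\Gamma_G)}{1-2\varepsilon_G}.$$

2. *For $(1-\beta)\mathcal H_{\rm full}+\beta I/d$ with $0<\beta<1$, the same bound holds with an extra factor $(1-\beta)^{-1}$.*

3. *Let $d=p+q$ and $v_\mu,v_{\mathcal U}>0$, and take the family*
$$\Big\{\operatorname{diag}\Big(\frac{\alpha}{2v_\mu}I_p,\ \frac{2-\alpha}{2v_{\mathcal U}}I_q\Big):0\le\alpha\le2\Big\}.$$
*If the diagonal blocks of $\Gamma_G$ have traces at most $v_\mu$ and $v_{\mathcal U}$, then the two blocks of $m-\bar z_G$ have squared norms at most $v_\mu/(1-2\varepsilon_G)$ and $v_{\mathcal U}/(1-2\varepsilon_G)$.*

In part 1 the scale may be singular, in which case (C3) selects among the minimizers of $Q_H$. Part 2 shows that the result does not depend on such a selection. There the scale is positive definite, so $m$ is the unique minimizer of $Q_H$ unless the nodes are collinear.

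Part 3 uses only multiples of the scales $H_\alpha$. For fixed $\alpha$, the factorwise bounds of You (2026, Corollary 13) trade one factor against the other. After calibration, one product median gives both factors the bound (2), each with its own variance budget.

### 3.2 Sharpness and the limits of simpler calibration

We next compare (6) with arbitrary aggregation rules. The two-point configuration used here is standard; see Allouah et al. (2023) and, for binary votes, Paz et al. (2026).

**Proposition 5 (Optimality of the constant).** *Let $K\ge3$ and $f_0=\lceil K/2\rceil-1$. Suppose that a rule $T=T(z_1,\dots,z_K)$ and finite constants $c_0,\dots,c_{f_0}$ satisfy $\|T-\bar z_G\|_{\mathcal H}^2\le c_f\sigma_G^2$ for all inputs and all $G$ with $|G|=K-f$. Then*

$$
c_f\ge\frac{f_0}{K-f_0-f},\qquad 0\le f\le f_0 .
$$

*The right side tends to $1/(1-2\varepsilon)$ when $K\to\infty$ and $f/K\to\varepsilon<1/2$.*

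The calibrated median is therefore asymptotically optimal at every contamination level simultaneously, among rules that tolerate every minority. The next result shows that neither a fixed matrix nor an adaptive scalar can replace it.

**Proposition 6 (Fixed and scalar scales).** *Let $\varepsilon\in(0,1/2)$ be rational and $d\ge2$.*

1. *For every $H\succ0$, there are nodes and a majority with $\varepsilon_G=\varepsilon$ such that every minimizer $m$ of $Q_H$ satisfies*
$$\|m-\bar z_G\|^2\ge\varepsilon^2d\,\lambda_{\max}(\Gamma_G)>0.$$

2. *If $d=p+q$, there are nodes and a majority with $\varepsilon_G=\varepsilon$ such that, for every $\alpha\in(0,2)$, every minimizer $m$ of $Q_{H_\alpha}$ satisfies*
$$\|m-\bar z_G\|^2\ge\varepsilon^2\min(p,q)\,\lambda_{\max}(\Gamma_G)>0.$$

Part 1 is a version of the known lower bound for the ordinary median. In part 2 one configuration defeats all $\alpha$ at once, so it also defeats every rule for estimating $\alpha$.

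### 3.3 Symmetric errors and few bad nodes

The bound (6) does not vanish at $\varepsilon_G=0$, because a median need not equal a mean. For symmetric unimodal errors, the same estimator adapts to small contamination.

**Theorem 7 (Bias under symmetry).** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with a density and covariance $\Gamma$. Suppose that their law is centrally symmetric about $\xi_0$ and that all its one-dimensional projections are unimodal. Put $\sigma^2=\max_{H\in\mathcal H}\operatorname{tr}(H\Gamma)$ and fix $\varepsilon\in[0,1/2)$. For each $K$, let $z_k=\xi_k$ for $k\le\lceil(1-\varepsilon)K\rceil$. Almost surely, for all choices of the remaining nodes and of calibrated medians $m_K$,*

$$
\limsup_{K\to\infty}\|m_K-\xi_0\|_{\mathcal H}
\le\min\{1,6\sqrt\varepsilon\}\,\frac{\sigma}{\sqrt{1-2\varepsilon}} .
$$

The theorem covers Gaussian node errors with any nonsingular covariance. In particular, calibration preserves consistency when there are no bad nodes.

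## 4. Computation by repeated recalibration

The proof of Theorem 1 uses a fixed-point theorem, but the guarantee can be reached without solving the fixed-point problem. Proposition 2 shows that a step of length $\bar R_G$ along $\bar y$ makes progress toward $\bar z_G$. Although $G$ is unknown, we can take a step that is short enough for every majority.

Given $m_t$, choose $H_t\in\mathcal H$ whose scores satisfy (C1) and (4), with $y_k=0$ when $z_k=m_t$. A log-optimal scale does this with $\nu=0$. Let $\eta_t$ be the average of the $\lfloor K/2\rfloor+1$ smallest distances $R_k=\|z_k-m_t\|_{H_t}$, and set

$$
m_{t+1}=m_t+\eta_t\,\bar y . \tag{7}
$$

This is Weiszfeld's direction with a different step length. Alternating a matrix program with a descent step is a pattern used earlier by Cheng et al. (2019) and Cherapanamjeri et al. (2019).

**Theorem 8 (Recalibrated Weiszfeld iteration).** *Let $0<\tau\le1$ and $0\le\nu\le\tau/(4K)$. For every starting point $m_0$ and every majority $G$, with $\gamma=1-2\varepsilon_G$,*

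$$
\|m_t-\bar z_G\|_{\mathcal H}^2\le
\max\Big\{(1+\tau)^2\varrho_G^2,\ \exp\Big(-\frac{\gamma^{5/2}\tau^{7/2}}{400}\,t\Big)\|m_0-\bar z_G\|_{\mathcal H}^2\Big\}.
$$

For the full family, the calibration step can be carried out by a Frank–Wolfe iteration.

**Proposition 9 (Cost of calibration).** *Let $\mathcal H=\mathcal H_{\rm full}$, $0<\nu\le1$ and $\beta=\nu/\{K(1+\nu)\}$. Fix $m$ and start from $H=I/d$. While $K^{-1}\sum_ky_ky_k^T$ has largest eigenvalue above $1+\nu$, take a leading unit eigenvector $u$, replace $H$ by $(H+\beta uu^T)/(1+\beta)$, and recompute the scores. The loop ends after at most $8K\nu^{-2}\log d$ updates.*

By (2), the coordinatewise median satisfies $\|m_0-\bar z_G\|^2\le d\varrho_G^2$ for every majority. Also $\gamma\ge1/K$. From this starting point, $\lceil400K^{5/2}\tau^{-7/2}\log d\rceil$ steps of (7) therefore give

$$
\|m_t-\bar z_G\|\le(1+\tau)\varrho_G\qquad\text{for every majority }G. \tag{8}
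$$

With $\nu=\tau/(4K)$, the total number of arithmetic operations, square roots and leading-eigenvector computations is polynomial in $K$, $d$ and $1/\tau$. For fixed $\gamma$ and $\tau$, only $O(\log d)$ steps of (7) are needed.

## 5. Concentration and distributed PCA

In this section $\mathcal H=\mathcal H_{\rm full}$. We call $m$ *admissible* if $\|m-\bar z_G\|\le2\varrho_G$ for every majority $G$. Calibrated medians and the iterates in (8) are admissible.

### 5.1 Sub-Gaussian median-of-means

To apply the deterministic bound, we need a majority with small directional variance. Its existence follows from the arguments of Depersin and Lecué (2022) and Diakonikolas et al. (2020), a short version of which is included in the proof.

**Theorem 10 (High-probability bound).** *Let $\xi_1,\dots,\xi_K$ be i.i.d. with mean $\xi_0$ and covariance $\Gamma$, and let $0<\gamma\le1$. With probability at least $1-\exp(-\gamma^2K/128)$, the following holds. Whenever $z_k\neq\xi_k$ for at most $(1-\gamma)K/2$ indices, every admissible $m$ satisfies*

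$$
\|m-\xi_0\|\le C\gamma^{-3/2}
\Big\{\sqrt{\operatorname{tr}\Gamma/K}+\sqrt{\lambda_{\max}(\Gamma)}\Big\},
$$

*where $C$ is universal.*

Suppose the $\xi_k$ are block means of $n=Kb$ observations with covariance $\Sigma$. For fixed $\gamma$ and $K\asymp\log(1/\delta)$, the error at confidence $1-\delta$ is of order

$$
\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sqrt{\frac{\lambda_{\max}(\Sigma)\log(1/\delta)}{n}}.
$$

This rate is known for other estimators. The theorem shows that a geometric median attains it under finite variance alone.

### 5.2 Mean and principal subspace

Let each node hold $b$ independent observations from $\mathcal N(\mu_0,\Sigma)$ on $\mathbb R^p$, with $n=Kb$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$ and $\mathcal U_0$ its leading $r$-dimensional eigenspace. Write

$$
\Delta=\lambda_r-\lambda_{r+1}>0,\qquad
\kappa=\lambda_1/\Delta,\qquad
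r_*=\operatorname{tr}\Sigma/\lambda_1 .
$$

A good node reports its sample mean $\widehat\mu_k$ and the projector $\widehat P_k$ onto the leading $r$-dimensional eigenspace of its sample covariance. Fix $\alpha\in(0,2)$, give symmetric matrices the Frobenius norm, and put

$$
z_k=\big(\sqrt\alpha\,\widehat\mu_k,\ \sqrt{2-\alpha}\,\widehat P_k\big).
$$

Here $\alpha$ specifies the loss, and the aggregation scale is calibrated over the full family. Write an admissible point as $(\sqrt\alpha\,\widetilde\mu,\sqrt{2-\alpha}\,\widetilde M)$, and let $\widetilde{\mathcal U}$ be a leading $r$-dimensional eigenspace of $\widetilde M$. Let $d_{\rm Gr}$ be the Euclidean norm of the vector of principal angles.

**Theorem 11 (Robust distributed PCA).** *For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Suppose that $b\ge C_\gamma\kappa^2r_*$ and that at most $(1-\gamma)K/2$ reports are replaced arbitrarily. Then, with probability at least $1-2\exp(-\gamma^2K/512)$,*

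$$
\alpha\|\widetilde\mu-\mu_0\|^2+(2-\alpha)\,d_{\rm Gr}(\widetilde{\mathcal U},\mathcal U_0)^2
\le C_\gamma\Big\{\alpha\lambda_1\frac{r_*+K}{n}+(2-\alpha)\kappa^2\frac{rr_*+K}{n}\Big\}. \tag{9}
$$

With the usual node-level moment bounds, Theorem 12 of You (2026) gives the products $r_*K$ and $rr_*K$ where (9) has sums. The fixed-scale subspace median of Singh and Vaswani (2023) is likewise analyzed at the accuracy of a single node. The filtering bound of Charisopoulos and Damle (2022, Theorem 4) covers sub-Gaussian data, but it allows fewer than $K/12$ bad nodes and its contamination term grows with $r_*$.

The proof also applies when the projectors are aggregated alone. The subspace error is then of order $\kappa\sqrt{rr_*/n}+\kappa/\sqrt b$. For $K\le rr_*$, this equals the uncontaminated rate of Fan et al. (2019), even with 49% bad nodes.

## 6. Conclusion

The dimension dependence of the geometric median comes from holding its scale fixed. With a log-optimal scale, it satisfies the same good-node inequality as the univariate median, with the same constant. Calibration for robustness also differs in direction from calibration for efficiency: whitening discounts the directions in which nodes disagree, while the log-optimal rule emphasizes them.

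The results have three limitations. First, the iteration (7) is proved to reach the guarantee, but not to converge to a calibrated pair, and Theorem 7 concerns exact pairs only. Second, the PCA estimator aggregates projectors, and we do not treat the geodesic median on the Grassmann manifold. Third, we give no limit distribution or numerical study, so the efficiency cost on clean data remains to be determined.

# Appendix

## A. Proofs

Two elementary facts are used below. Cantelli's inequality states that a variable $X$ with variance at most $v$ satisfies $\mathbb P(X\le\mathbb EX-a)\le v/(v+a^2)$ for $a>0$. Next, for $x\ne0$, choose $J\in\mathcal H$ with $\|x\|_J=\|x\|_{\mathcal H}$ and put $\ell(v)=x^TJv/\|x\|_J$. Then

$$
\ell(x)=\|x\|_{\mathcal H},\qquad |\ell(v)|\le\|v\|_J\quad\text{for all }v. \tag{10}
$$

### A.1 Proof of Theorem 1

Fix $a>0$. For $(m,H)$ in the compact convex set $\operatorname{conv}\{z_k\}\times\mathcal H$, put $\rho_k=(a^2+\|z_k-m\|_H^2)^{1/2}$. Assign to $(m,H)$ the set

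$$
\Big\{\frac{\sum_kz_k/\rho_k}{\sum_k1/\rho_k}\Big\}\times
\operatorname*{arg\,max}_{J\in\mathcal H}\sum_k\frac{\|z_k-m\|_J^2}{\rho_k^2}.
$$

The maximized function is linear in $J$ and jointly continuous. Hence this correspondence has nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point.

At the fixed point, the vectors $y_k=(z_k-m)/\rho_k$ satisfy $\sum_ky_k=0$ and $\|y_k\|_H\le1$. They also satisfy

$$
\frac1K\sum_k\|y_k\|_J^2\le\frac1K\sum_k\|y_k\|_H^2\le1\qquad(J\in\mathcal H).
$$

Taking $J$ positive definite shows that the $y_k$ are bounded uniformly in $a$. Let $a\downarrow0$ along a sequence on which $m$, $H$ and all $y_k$ converge. The limit satisfies (C1)–(C3).

For any calibrated pair, (C1) gives $\|y_k\|_H=1$ whenever $R_k>0$. By Cauchy–Schwarz and (C3), every $x\in\mathbb R^d$ satisfies

$$
\sum_k\|z_k-x\|_H\ge\sum_ky_k^TH(z_k-x)=\sum_ky_k^TH(z_k-m)=\sum_kR_k .
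$$

Thus $m$ minimizes $Q_H$. ∎

### A.2 Proof of Proposition 2

Put $s=1-\varepsilon_G$, $\delta=\bar z_G-m$ and $a_k=R_k\mathbf 1\{k\in G\}-s\bar R_G$. By (C1),

$$
\frac1K\sum_ka_ky_k=s(\delta-\bar R_G\bar y).
$$

The triangle inequality, Cauchy–Schwarz and (4) give, for every $J\in\mathcal H$,

$$
s^2\|\delta-\bar R_G\bar y\|_J^2\le(1+\nu)\,\frac1K\sum_ka_k^2 .
$$

The average of $R_k^2$ over $G$ equals $\operatorname{tr}(H\Gamma_G)+\|\delta\|_H^2$. Also $\bar R_G\ge\|\delta\|_H$ by convexity. Therefore

$$
\frac1K\sum_ka_k^2
=s\{\operatorname{tr}(H\Gamma_G)+\|\delta\|_H^2\}-s^2\bar R_G^2
\le s\{\operatorname{tr}(H\Gamma_G)+\varepsilon_G\|\delta\|_H^2\}.
$$

Divide by $s^2$ and maximize over $J$. ∎

### A.3 Proof of Theorem 3

Apply (5) with $\nu=0$ and $\bar y=0$. Since $H\in\mathcal H$, the error $D=\|m-\bar z_G\|_{\mathcal H}$ satisfies

$$
(1-\varepsilon_G)D^2\le\sigma_G^2+\varepsilon_GD^2 .
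$$

This rearranges to (6). ∎

### A.4 Proof of Corollary 4

Part 1 is Theorem 3 for the full family. In part 2, $\|x\|_{\mathcal H}^2\ge(1-\beta)\|x\|^2$. Moreover $\sigma_G^2\le\lambda_{\max}(\Gamma_G)$, because every member of the family has trace one. In part 3,

$$
\|x\|_{\mathcal H}^2=\max\{\|x_\mu\|^2/v_\mu,\ \|x_{\mathcal U}\|^2/v_{\mathcal U}\},
$$

and the trace assumptions give $\sigma_G^2\le1$. ∎

### A.5 Proof of Proposition 5

Place $K-f_0$ nodes at the origin and $f_0$ nodes at a point $x\ne0$. The nodes at the origin form a majority with zero variance, so $T=0$.

Let $G$ consist of the $f_0$ nodes at $x$ and $K-f_0-f\ge1$ nodes at the origin. With $w=f_0/(K-f)$,

$$
\|\bar z_G\|_{\mathcal H}^2=w^2\|x\|_{\mathcal H}^2,\qquad
\sigma_G^2=w(1-w)\|x\|_{\mathcal H}^2 .
$$

Hence $c_f\ge w/(1-w)=f_0/(K-f_0-f)$. ∎

### A.6 Proof of Proposition 6

Let $H\succ0$. Suppose the good nodes are symmetric about the origin and lie on the unit $H$-sphere. Suppose also that all bad nodes equal one point $z_*$ of that sphere. By replicating nodes, we can make the bad fraction equal to $\varepsilon$. We claim that every minimizer $m$ of $Q_H$ satisfies

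$$
\|m\|_H\ge\varepsilon. \tag{11}
$$

We may assume that $t=\|m\|_H<1$, so that $m$ is not a node. Define

$$
F(x)=\frac1{|G|}\sum_{k\in G}\frac{x-z_k}{\|x-z_k\|_H}.
$$

Stationarity gives $\|F(m)\|_H=\varepsilon/(1-\varepsilon)$, and symmetry gives $F(0)=0$. On the segment from $0$ to $m$, the derivative of $F$ has operator norm at most $1/(1-t)$ with respect to $\|\cdot\|_H$. Thus $\varepsilon/(1-\varepsilon)\le t/(1-t)$, which proves (11).

For part 1, rotate coordinates and rescale $H$ so that $H=\operatorname{diag}(h_1,\dots,h_d)$ with $\sum_jh_j=1$ and $h_d\le1/d$. Take the good nodes to be $\{\pm1\}^d$, so that $\Gamma_G=I$, and take $z_*=h_d^{-1/2}e_d$. The nodes are not collinear, so the minimizer is unique. By reflection symmetry it is a multiple of $e_d$. Now (11) gives $\|m\|^2\ge\varepsilon^2/h_d\ge\varepsilon^2d$.

For part 2, take the good nodes to be all pairs $(\pm e_i,\pm e_j)\in\mathbb R^p\times\mathbb R^q$, and take $z_*=(e_1,e_1)$. Then $\lambda_{\max}(\Gamma_G)=1/\min(p,q)$. For every $\alpha$, all nodes lie on the unit sphere of $H=H_\alpha/2$. Since $H\preceq I$, (11) gives $\|m\|\ge\varepsilon$. ∎

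### A.7 Proof of Theorem 7

Take $\xi_0=0$ and put $s=1-\varepsilon$. Work on the almost sure event that the empirical laws of the $\xi_k$ converge weakly, together with their first two moments. Theorem 3 gives $\limsup\|m_K\|_{\mathcal H}\le\sigma/\sqrt{1-2\varepsilon}$. It therefore suffices to assume $\varepsilon\le1/4$ and show that every limit point $m$ of $(m_K)$ satisfies $\|m\|_{\mathcal H}\le6\sigma\sqrt\varepsilon$.

*Passage to the limit.* By (C2), the scores of the good nodes have bounded empirical second moments. Along a further subsequence, the scales converge to some $H\in\mathcal H$. We may also assume that the empirical law of the good pairs $(z_k,y_k)$ converges weakly to the law of a pair $(Z,Y)$.

The variable $Z$ has the law of $\xi_1$. With $R(z)=\|z-m\|_H$, continuity gives $Z-m=R(Z)Y$. Since $Z\neq m$ almost surely, we have $R(Z)>0$ almost surely.

By (C3), the good scores sum to minus the sum of the bad scores. We bound the latter by (C1) in the selected scale, and by Cauchy–Schwarz and (C2) in the other scales. Uniform integrability and Fatou's lemma then give

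$$
\|\mathbb EY\|_H\le\frac\varepsilon s,\qquad
\|\mathbb EY\|_{\mathcal H}\le\frac{\sqrt\varepsilon}s,\qquad
\mathbb E\|Y\|_J^2\le\frac1s\quad(J\in\mathcal H). \tag{12}
$$

Put $h=\|m\|_H$ and $D=\|m\|_{\mathcal H}$. Then $h\le D\le\sqrt2\,\sigma$, and we may assume $D>0$.

*Error in the selected scale.* We show that $h\le9\varepsilon\sigma$, assuming $h>0$. Let $g\sim\mathcal N(0,H)$ be independent of $Z$, and put $A=|g^Tm|$ and $B=(3g^T\Gamma g)^{1/2}$. For $\|v\|_H>0$,

$$
\mathbb E\{g^Tm\,\operatorname{sign}(g^Tv)\}=\sqrt{2/\pi}\;\frac{m^THv}{\|v\|_H}.
$$

Apply this with $v=m-Z$ and use the symmetry of $Z$ to obtain

$$
-m^TH\,\mathbb EY=\sqrt{\pi/2}\;\mathbb E\big[A\,\mathbf 1\{|g^TZ|\le A\}\big].
$$

Given $g$, the function $t\mapsto\mathbb P(|g^TZ|\le t\mid g)$ is concave on $[0,\infty)$ by unimodality. It is at least $2/3$ at $t=B$ by Chebyshev's inequality. Hence it is at least $\frac23\,t/(t+B)$ for all $t>0$.

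We have $\mathbb EA=\sqrt{2/\pi}\,h$ and $\mathbb EB\le\sqrt3\,\sigma$. By (12) and Cauchy–Schwarz,

$$
\frac{h\varepsilon}s
\ge\frac23\sqrt{\frac\pi2}\;\mathbb E\frac{A^2}{A+B}
\ge\frac23\sqrt{\frac\pi2}\;\frac{(\mathbb EA)^2}{\mathbb EA+\mathbb EB}
\ge\frac{h^2}{2(h+\sqrt3\,\sigma)} .
$$

Since $s\ge3/4$ and $h\le\sqrt2\,\sigma$, this gives $h\le9\varepsilon\sigma$.

*Error in the norm of the family.* Take $\ell$ from (10) with $x=m$, and put $\phi(z)=\ell(m-z)/R(z)$. By (12),

$$
\mathbb E\phi(Z)\le\sqrt\varepsilon/s,\qquad \mathbb E\phi(Z)^2\le1/s .
$$

We claim that, whenever $R(z)$ and $R(-z)$ are positive,

$$
\phi(z)+\phi(-z)\ge\frac{2D}{\|z\|_H+h}-\frac hD\,|\phi(z)\phi(-z)|. \tag{13}
$$

Both sides are even in $z$, so assume that $x=\ell(z)\ge0$. The left side is $(D-x)/R(z)+(D+x)/R(-z)$, and both denominators are at most $\|z\|_H+h$. This proves (13) when $x\le D$. When $x>D$, the left side equals

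$$
\frac{2D}{R(-z)}-\frac{(x-D)\{R(-z)-R(z)\}}{R(z)R(-z)} .
$$

Here $R(-z)-R(z)\le2h\le h(x+D)/D$, which proves (13) in this case too.

Take expectations in (13). Symmetry, Jensen's inequality with $\mathbb E\|Z\|_H\le\sigma$, and Cauchy–Schwarz give

$$
\frac{2\sqrt\varepsilon}s\ge\frac{2D}{\sigma+h}-\frac h{sD}.
$$

Insert $\sigma+h\le5\sigma/2$, $s\ge3/4$ and $h\le9\varepsilon\sigma$. The result is

$$
D^2\le\tfrac{10}3\,\sigma\sqrt\varepsilon\,D+15\,\varepsilon\sigma^2,
$$

and hence $D\le6\sigma\sqrt\varepsilon$. ∎

### A.8 Proof of Theorem 8

Fix $G$. Write $\varrho=\varrho_G$, $s=1-\varepsilon_G=(1+\gamma)/2$ and $D_t=\|m_t-\bar z_G\|_{\mathcal H}$. Note that $\sigma_G^2=\gamma\varrho^2$. Since $\gamma\ge1/K$, we also have $\nu\le\gamma\tau/4$.

*One step.* Because $|G|\ge\lfloor K/2\rfloor+1$, we have $\eta_t\le\bar R_G$. Put $w=\eta_t/\bar R_G\in[0,1]$, with $w=0$ if $\bar R_G=0$. Then $m_{t+1}=(1-w)m_t+w(m_t+\bar R_G\bar y)$. Convexity and Proposition 2 give

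$$
D_{t+1}^2\le(1-w)D_t^2+w\,\Phi(D_t^2),\qquad
\Phi(x)=(1+\nu)\Big\{x-\frac\gamma s(x-\varrho^2)\Big\}. \tag{14}
$$

The function $\Phi$ is nondecreasing because $\gamma\le s$. For $x\ge(1+\tau)^2\varrho^2$ we have $x-\varrho^2\ge3\tau x/4$, and so

$$
\Phi(x)\le(1+\gamma\tau/4)(1-3\gamma\tau/4)\,x\le(1-\gamma\tau/2)\,x. \tag{15}
$$

It follows that $D_t\le(1+\tau)\varrho$ implies $D_{t+1}\le(1+\tau)\varrho$.

*Length of the step.* Suppose that $D=D_t>(1+\tau)\varrho$, and put $\omega=\varrho/D$, so that $1-\omega\ge\tau/2$. Take $\ell$ from (10) with $x=\bar z_G-m_t$, and set

$$
x_k=\ell(z_k-m_t)=R_k\,\ell(y_k).
$$

Over $G$, the $x_k$ have mean $D$ and variance at most $\gamma\omega^2D^2$. Put $a=(1-\omega)D/2$. By Cantelli's inequality,

$$
\frac{\#\{k\in G:x_k\le a\}}K\le\frac\gamma2\cdot\frac{(1+\gamma)\omega^2}{\gamma\omega^2+(1+\omega)^2/4}.
$$

Let $N$ index the distances averaged in $\eta_t$. Then $|N\cap G|\ge\gamma K/2$. The set $S=\{k\in N\cap G:x_k>a\}$ therefore satisfies

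$$
\frac{|S|}K
\ge\frac\gamma2\cdot\frac{(1+\omega)^2/4-\omega^2}{\gamma\omega^2+(1+\omega)^2/4}
\ge\frac\gamma2\cdot\frac{(1-\omega)(1+3\omega)}{1+2\omega+5\omega^2}
\ge\frac{\gamma(1-\omega)}4\ge\frac{\gamma\tau}8 .
$$

By Hölder's inequality and (4),

$$
\frac{|S|}K\,a^{2/3}
\le\frac1K\sum_{k\in S}|\ell(y_k)|^{2/3}R_k^{2/3}
\le(1+\nu)^{1/3}\,\eta_t^{2/3}.
$$

Now $a\ge\tau D/4$, $1+\nu\le2$ and $\bar R_G\le(\sigma_G^2+D^2)^{1/2}\le\sqrt2\,D$. Hence

$$
w\ge\frac\tau8\Big(\frac{\gamma\tau}8\Big)^{3/2}\ge\frac{\gamma^{3/2}\tau^{5/2}}{200}.
$$

With (14) and (15), this gives $D_{t+1}^2\le(1-\gamma^{5/2}\tau^{7/2}/400)D_t^2$. The theorem follows by induction on $t$. ∎

### A.9 Proof of Proposition 9

Every iterate is positive definite and has trace one. At an update, the numbers $c_k=(u^Ty_k)^2$ satisfy $\sum_kc_k>K(1+\nu)$. Since $\prod_k(1+\beta c_k)\ge1+\beta\sum_kc_k$, the increase in $L_m$ is at least

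$$
\sum_k\log(1+\beta c_k)-K\log(1+\beta)
\ge\log(1+\nu)-\frac\nu{1+\nu}\ge\frac{\nu^2}8 .
$$

For $H\in\mathcal H_{\rm full}$ we have $\|v\|_H^2\le d\,\|v\|_{I/d}^2$. The total increase in $L_m$ is therefore at most $K\log d$. ∎

### A.10 Proof of Theorem 10

We may assume $\Gamma\ne0$. Put $x_k=\xi_k-\xi_0$. Symmetrization and the Rademacher contraction inequality give

$$
\mathbb E\sup_{\|u\|\le1}\frac1K\sum_k|u^Tx_k|
\le\sqrt{\lambda_{\max}(\Gamma)}+2\sqrt{\operatorname{tr}\Gamma/K}.
$$

For $H\in\mathcal H_{\rm full}$ and $g\sim\mathcal N(0,H)$, we have $\|x\|_H=\sqrt{\pi/2}\,\mathbb E|g^Tx|$ and $\mathbb E\|g\|\le1$. Hence

$$
\mathbb E\sup_{H\in\mathcal H_{\rm full}}\frac1K\sum_k\|x_k\|_H
\le A:=\sqrt{\pi/2}\,\Big\{\sqrt{\lambda_{\max}(\Gamma)}+2\sqrt{\operatorname{tr}\Gamma/K}\Big\}.
$$

Put $\rho=16A/\gamma$ and $V=\sup_HK^{-1}\#\{k:\|x_k\|_H>\rho\}$. Then $\mathbb EV\le\gamma/16$. Changing one $x_k$ changes $V$ by at most $1/K$. By the bounded differences inequality, $V\le\gamma/8$ with probability at least $1-\exp(-\gamma^2K/128)$. Work on this event.

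Let $W=\{w\in[0,1]^K:\sum_kw_k\ge(1-\gamma/8)K\}$. For each $H$, the indicator vector of $\{k:\|x_k\|_H\le\rho\}$ belongs to $W$. The minimax theorem for bilinear functions gives

$$
\min_{w\in W}\max_H\frac1K\sum_kw_k\|x_k\|_H^2
=\max_H\min_{w\in W}\frac1K\sum_kw_k\|x_k\|_H^2\le\rho^2 .
$$

Take a minimizing $w$. At most $\gamma K/4$ of its entries are below $1/2$. Thus the set $G=\{k:w_k\ge1/2,\ z_k=\xi_k\}$ satisfies

$$
1-2\varepsilon_G\ge\gamma/2,\qquad
\frac1{|G|}\sum_{k\in G}x_kx_k^T\preceq4\rho^2I .
$$

Consequently $\sigma_G\le2\rho$ and $\|\bar z_G-\xi_0\|\le2\rho$. Every admissible $m$ therefore satisfies

$$
\|m-\xi_0\|\le2\rho+4\rho\sqrt{2/\gamma}\le8\rho/\sqrt\gamma=128A\gamma^{-3/2}.\qquad∎
$$

### A.11 Proof of Theorem 11

The sample projector is not a Lipschitz function of the data. We replace it by one that is, and count the nodes where the two differ as additional bad nodes.

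*A high-probability event.* At one node, the unbiased sample covariance is independent of $\widehat\mu$. It can be written as $S=AA^T$ with $A=\Sigma^{1/2}N/\sqrt{b-1}$, where $N$ is a $p\times(b-1)$ standard Gaussian matrix. For $b-1\ge r_*$, Koltchinskii and Lounici (2017) prove that

$$
\mathbb E\|S-\Sigma\|_{\rm op}\le C\lambda_1\sqrt{r_*/b}
$$

with a universal $C$. Put $t=8C\gamma^{-1}\lambda_1\sqrt{r_*/b}$. By Markov's inequality, the event $\mathcal E=\{\|S-\Sigma\|_{\rm op}\le t\}$ has probability at least $1-\gamma/8$. For $C_\gamma$ large enough, $t\le\Delta/32$.

Let $\varphi$ be zero below $\lambda_{r+1}+\Delta/4$, one above $\lambda_r-\Delta/4$, and linear in between. Put $\Pi=\varphi(S)$, and let $P_0$ be the projector onto $\mathcal U_0$. On $\mathcal E$, Weyl's inequality gives $\Pi=\widehat P$, and the Davis–Kahan theorem gives

$$
\|\Pi-P_0\|_{\rm op}\le\frac{2t}\Delta\le\frac1{16},\qquad
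\|\Pi-P_0\|_F\le\frac{\sqrt{8r}\,t}\Delta . \tag{16}
$$

*Moments of $\Pi$.* The function $\psi(x)=\varphi(x^2)$ is Lipschitz with constant at most $4\sqrt{\lambda_r}/\Delta$. A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. The matrix $\Pi$ is the upper-left block of

$$
\psi\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.
$$

Hence $N\mapsto\Pi$ is Lipschitz in Frobenius norm with constant $L=8\kappa/\sqrt b$.

By the Gaussian Poincaré inequality, every real $L$-Lipschitz function $f(N)$ has variance at most $L^2$. In particular,

$$
\lambda_{\max}\{\operatorname{Cov}(\Pi)\}\le64\kappa^2/b. \tag{17}
$$

If such an $f$ also satisfies $|f|\le a$ on $\mathcal E$, then $|\mathbb Ef|\le a+\sqrt2L$ by Chebyshev's inequality, because $\mathbb P(\mathcal E)\ge1/2$. Apply this to $f=u^T(\Pi-P_0)u$ for unit vectors $u$, and to $f=\|\Pi-P_0\|_F$. Using (16), and enlarging $C_\gamma$ if necessary, we obtain

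$$
\|\mathbb E\Pi-P_0\|_{\rm op}\le\frac14,\qquad
\operatorname{tr}\operatorname{Cov}(\Pi)\le\mathbb E\|\Pi-P_0\|_F^2\le\frac{C'\kappa^2rr_*}{\gamma^2b}, \tag{18}
$$

with $C'$ universal.

*Identification of the subspace.* We use the sign-symmetry argument of Fan et al. (2019). The law of $S$ is invariant under sign changes in an eigenbasis of $\Sigma$, so $\mathbb E\Pi$ is diagonal in that basis. By (18), its leading $r$-dimensional eigenspace is $\mathcal U_0$, with eigengap at least $1/2$.

Yu et al. (2015) show that a symmetric perturbation $E$ of a symmetric matrix with $r$th eigengap $g>0$ moves the leading eigenspace by $\|\sin\Theta\|_F\le2\|E\|_F/g$. Each principal angle is at most $\pi/2$ times its sine. Therefore

$$
d_{\rm Gr}(\widetilde{\mathcal U},\mathcal U_0)\le2\pi\,\|\widetilde M-\mathbb E\Pi\|_F. \tag{19}
$$

*Aggregation.* Put $\xi_k=(\sqrt\alpha\,\widehat\mu_k,\sqrt{2-\alpha}\,\Pi_k)$, computed from the uncorrupted data. By (17) and (18), their covariance $\Gamma$ satisfies

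$$
\lambda_{\max}(\Gamma)\le\frac{\alpha\lambda_1+64(2-\alpha)\kappa^2}b,\qquad
\operatorname{tr}\Gamma\le\frac{\alpha\lambda_1r_*+C'\gamma^{-2}(2-\alpha)\kappa^2rr_*}b .
$$

By Hoeffding's inequality, $\mathcal E$ fails at no more than $\gamma K/4$ nodes with probability at least $1-\exp(-\gamma^2K/32)$. In that case $z_k\ne\xi_k$ for at most $(1-\gamma/2)K/2$ indices. Apply Theorem 10 with $\gamma/2$ in place of $\gamma$. Combining its conclusion with (19) and $1/b=K/n$ proves (9). ∎
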